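# Time-Critical Influence Minimization on Undirected Networks: A Worst-Case Guarantee under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-critical influence minimization (TCIM) asks for $k$ nodes whose removal minimizes the time-weighted spread of a random diffusion before a deadline $T$. The existing sandwich algorithm for TCIM has only a data-dependent guarantee. We prove a guarantee that holds on every undirected network with independent edges, for arbitrary edge probabilities and arbitrary positive integer delay distributions. For each fixed $\eta>0$, our algorithm WRB runs in time polynomial in $n$, $T$ and $1/\epsilon$ and blocks $O((nT)^\eta k/\epsilon^2)$ nodes in expectation. Its expected spread is at most $1+\epsilon$ times the spread left by the best $k$ blockers against a stronger diffusion, in which every edge makes $O((nT)^\eta)$ attempts and the deadline is later by $\lceil\epsilon T\rceil$. If all edges eventually transmit and delays are log-concave, the comparison can instead be made with the original diffusion and a deadline $O((nT)^\eta)$ times longer. The main tool is a low-diameter decomposition of a random graph that is chosen before the graph is drawn, with diameter measured in a denser sample.

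**Keywords:** Influence Minimization; Node Blocking; Percolation; Low-Diameter Decomposition

## 1 Introduction

Misinformation about an election or a vaccination campaign does harm only until a deadline, and does more harm the earlier it arrives. Wang et al. [20] model this by the *time-critical influence minimization* (TCIM) problem. Edges transmit at random and with random delays, and $k$ blockers must be chosen in advance. Their algorithm CBFM optimizes two submodular bounds on the objective, so its ratio depends on how tight those bounds are on the given input. We ask what can be guaranteed regardless of the data.

**Challenges and our solution.** Simple rounding of a linear program (LP) exceeds the budget by a factor $O(T/\epsilon)$. There are three obstacles to doing much better.

- *Challenge 1: time.* Even without randomness, TCIM contains length-bounded cut, whose usual LP has a polynomial integrality gap [2].
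- *Challenge 2: unknown worlds.* Cut algorithms grow balls in a known graph. Here the graph is drawn after the blockers are fixed, and it may share almost no edges with any sample we have seen.
- *Challenge 3: rarely active nodes.* Two hubs may be reliably connected through a large pool of nodes, each of which is almost always isolated. The pool must be blocked as a unit, yet samples do not show where most of its members belong.

For Challenge 1, we strengthen the LP with triangle inequalities over time windows. For Challenge 2, we build a hierarchy of pivots and train it on extra samples. For Challenge 3, we give each node an *anchor* that predicts where the node lies when it does carry the diffusion.

**Contributions.**

- We design WRB (*window rounding with barriers*), which achieves the guarantee in the abstract on all undirected instances (Theorem 3.1).
- When all edges transmit and delays are, for example, geometric or shifted Poisson, the extra attempts can be traded for a longer deadline (Corollary 3.2).
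- We prove an oblivious decomposition theorem for arbitrary undirected percolation. It has polylogarithmic loss when distances are measured in a sample $O(N^\eta)$ times denser, where $N$ is the size of the graph (Theorem 3.3).

These results do not cover directed networks or direction-dependent probabilities. They also do not compare with the optimum under an unchanged diffusion and deadline. The paper is theoretical and reports no experiments.

**Roadmap.** Section 2 discusses earlier work, and Section 3 states the results. Section 4 introduces the LP and the barrier theorem. Sections 5 and 6 prove that theorem, and Section 7 uses it to round the LP.

## 2 Related Work

Sandwich algorithms for influence minimization appear in [19, 20], and faster sampling schemes in [7, 8]. Their guarantees are data-dependent.

Without delays or randomness, Hayrapetyan et al. [10] give a constant bicriteria approximation. Sambaturu et al. [17] and Babay et al. [1] round an LP over sampled worlds. For undirected edge deletion without a deadline, [1] obtains logarithmic budget overhead when the expected number of paths is polynomial. It obtains constant factors when probabilities and costs are uniform and all cuts are heavy. For general graphs it states an $(O(n^{2/3}),O(n^{2/3}))$-approximation. These bounds use the unmodified optimum, so they are formally incomparable with ours.

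For length-bounded cut, Baier et al. [2] give ratios $O(\sqrt n)$ for nodes and $O(n^{2/3})$ for edges; see also [9]. Lee [14] rules out constant bicriteria approximations under the Unique Games Conjecture, even in undirected graphs.

We borrow several ideas. The window inequalities are in the spirit of knapsack-cover inequalities [6]. The pivots follow Thorup and Zwick [18], and our training argument resembles the sampling lemma of [12]. We contract strong components as in [4, 11], and our elimination rule is a percolation analogue of Gaussian elimination on graphs [13]. Using extra samples to make a random structure predictable is a theme of [5, 16].

## 3 Preliminaries

### 3.1 Diffusion Model and Metric

The network is undirected and has node set $V$ of size $n$. Independently, each edge $e$ transmits with probability $p_e$, after a positive integer delay drawn from a distribution of its own. Let $D_e\in\{1,2,\dots\}\cup\{\infty\}$ be the resulting delay. After blocking $B\subseteq V\setminus S$, the activation time $t_v$ is the distance from the seed set $S$ to $v$ along paths avoiding $B$. This is the time-aware independent cascade model used in [20], with equal parameters in both directions, since a diffusion tries each edge in at most one useful direction.

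Let $U$ be a nondecreasing weight function with $U(a)=0$ for $a\le0$. In the *$\gamma$-boosted* diffusion, each $D_e$ is replaced by the minimum of $\gamma$ independent copies. Its spread is
$$\sigma^T_\gamma(B)=\sum_{v\in V}\mathbb E[U(T-t_v)].$$

**Hazard graphs.** A *hazard graph* $G$ is an undirected multigraph whose edges have integer durations $\ell_e\ge0$ and hazards $\lambda_e\in[0,\infty]$. The random subgraph $G(\gamma)$ keeps each edge independently with probability $1-e^{-\gamma\lambda_e}$. A union of independent samples of $G(\gamma)$ and $G(\gamma')$ has law $G(\gamma+\gamma')$.

We represent a network edge by parallel edges, one for each duration $\ell$ up to the time horizon, with hazard $-\ln\Pr[D_e>\ell\mid D_e\ge\ell]$. Durations with $\Pr[D_e\ge\ell]=0$ are omitted. Then $G(\gamma)$ is a possible world of the $\gamma$-boosted diffusion.

**Conventions.** The size $N$ bounds the number of nodes, the number of edges and the durations. We write $\ell(P)$ for the duration of a path, and $X\leftrightarrow Y$ if some node of $X$ is connected to some node of $Y$. The notation $\tilde O$ hides powers of $\log N$ whose exponent may depend on $\eta$.

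The parameters $L$ and $\kappa$ are large constant multiples of $\log N$. We write $\mathrm{negl}$ for $N^{-c}$ and "whp" for probability at least $1-\mathrm{negl}$, where $c$ can be made any constant by enlarging $L$ and $\kappa$. All recursions have constant depth, so we freely take union bounds over polynomially many such events. Running times count arithmetic operations on reals.

### 3.2 Problem Definition and Results

TCIM asks for a set $B\subseteq V\setminus S$ of at most $k$ nodes minimizing $\sigma_1^T(B)$. Our guarantee is stated for this residual spread.

**Theorem 3.1.** *Fix $\eta>0$. Given an undirected instance and $\epsilon\in(0,1)$, WRB runs in time polynomial in $n,T,1/\epsilon$ and returns a random set $B$ with*
$$\mathbb E|B|=O\!\left(\frac{(nT)^\eta}{\epsilon^2}\right)k,\qquad 
\mathbb E\,\sigma^T_1(B)\le(1+\epsilon)\min_{|B'|\le k}\sigma_\gamma^{T+\lceil\epsilon T\rceil}(B'),$$
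*where $\gamma=O((nT)^\eta)$ is an integer.*

**Corollary 3.2.** *Suppose also that $\Pr[D_e>a+b]\le\Pr[D_e>a]\Pr[D_e>b]$ for every edge and all integers $a,b\ge0$. This holds when $p_e=1$ and the delay is log-concave. Then $\mathbb E\,\sigma_1^T(B)\le(1+\epsilon)\min_{|B'|\le k}\sigma_1^{2\gamma T}(B')$.*

*Proof.* The assumption gives $\Pr[D_e>a]\le\Pr[D_e>\lfloor a/\gamma\rfloor]^\gamma$. So we can couple the two diffusions so that each original delay is at most $\gamma$ times the boosted one. A node reached at time $t<2T$ in the boosted diffusion is then reached by time $\gamma t$ in the original one, and $U(2\gamma T-\gamma t)\ge U(2T-t)$. Hence $\sigma_\gamma^{2T}\le\sigma_1^{2\gamma T}$. □

The following theorem is both a special case of our main tool and a step in its proof.

**Theorem 3.3 (Oblivious decomposition).** *Fix $\eta>0$. Given a hazard graph $G$ and $R\ge1$, one can sample in polynomial time a graph $W\sim G(\beta)$ with $\beta=O(N^\eta)$, together with an edge set $F$, such that:*

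1. *$\Pr[e\in F]=\tilde O(\ell_e/R)$ for every edge $e$.*
2. *For an independent $w\sim G(1)$, whp any two nodes connected in $w-F$ are joined in $W\cup w$ by a path of duration at most $R$.*

### 3.3 A Baseline Method

The usual LP assigns a fractional blocking value $x_v$ to each node. In each world it protects a target to the extent of the smallest $x$-weight of a timely path to it. Such paths have fewer than $T$ non-seed nodes. Blocking every node with $x_v\ge\epsilon/T$ therefore loses a factor $1/(1-\epsilon)$ in spread and $T/\epsilon$ in budget. Our aim is to remove this linear dependence on $T$.

## 4 Framework Overview

### 4.1 The Window Relaxation

Contract $S$ to one seed $s$. Put $\theta=\lceil\epsilon T\rceil$ and $T'=T+\theta$. We may assume $U(a)=U(T)$ for $a>T$, since this only lowers the benchmark.

Fix $x\in[0,1]^V$ and a world $w$. We use variables $z_{uv}(a)\in[0,1]$, nonincreasing in the integer $a\ge0$ and zero for $a\ge T'$. They relax the statement "the distance from $u$ to $v$ exceeds $a$". Define the window average
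$$\bar z_{uv}(a,b)=\frac1b\sum_{i=a}^{a+b-1}z_{uv}(i).$$
Call $z$ *feasible for $(x,w)$* if $z_{uu}(0)=0$ for all $u$ and
$$z_{uv}(\ell_e)\le x_u+x_v\quad\text{for every edge }e=uv\text{ of }w,\tag{1}$$
$$\bar z_{uy}(a+a',b)\le\bar z_{uv}(a,b)+\bar z_{vy}(a',b)\quad\text{for all }u,v,y,a,a',b.\tag{2}$$
Only $a,a',b\le T'$ matter, so the system has polynomial size. Let $\mathrm{val}(x,w)$ be the minimum, over feasible $z$, of
$$\sum_{v}\sum_{a=0}^{T'-1}\big(U(T'-a)-U(T'-a-1)\big)\big(1-z_{sv}(a)\big).$$
It is nonincreasing in $x$ and lies in $[U(T),nU(T)]$.

**Lemma 4.1.** *For every blocker set $B$, $\mathbb E_{w\sim G(\gamma)}\mathrm{val}(\mathbf 1_B,w)\le\sigma^{T'}_\gamma(B)$. Moreover, $\bar z_{uv}(a,b)$ is nonincreasing in both arguments, and for integers $K\ge1$ and $a'\le a+b$,*
$$\bar z_{uv}(a,Kb)\le \bar z_{uv}(a,b)/K+\bar z_{uv}(a',Kb).\tag{3}$$

*Proof.* Delete the edges incident to $B$, and let $d$ be the resulting distance truncated at $T'$. Put $z_{uv}(a)=\mathbf 1[d(u,v)>a]$. Then (1) holds, and $b\,\bar z_{uv}(a,b)=\min\{(d(u,v)-a)^+,b\}$. The function $y\mapsto\min\{y^+,b\}$ is nondecreasing and subadditive, which gives (2). The objective equals the spread in $w$.

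Monotonicity of $\bar z$ follows from that of $z$. For (3), split the window after its first $b$ terms. The remaining terms sum to at most $Kb\,\bar z_{uv}(a+b,Kb)\le Kb\,\bar z_{uv}(a',Kb)$. □

### 4.2 Barriers

Rounding will repeatedly replace a large blocker set $C$ by a small random part of it. Call the nodes of $C$ *candidates*, and fix a time $\tau\ge1$. A *step* is either a single edge or a path of duration at most $\tau$ that contains no candidate. The *step distance* between two nodes of a graph is the least number of steps in a walk joining them.

**Theorem 4.2 (Barrier theorem).** *Fix $\eta>0$. There are integers $\alpha=\tilde O(1)$ and $\beta=O(N^\eta)$ with the following property. Given a hazard graph $G$ with durations at most $\tau\le N$, a candidate set $C$ and $R\ge1$, one can sample in polynomial time $W\sim G(\beta)$ and $B\subseteq C$ such that:*

1. *$\Pr[v\in B]\le\alpha/R$ for every $v$.*
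2. *For an independent $w\sim G(1)$, whp every path in $w-B$ of duration at most $\tau$ has its ends within $R$ steps in $W\cup w$.*

### 4.3 Basic Workflow of WRB

WRB first finds a vector $x$ that nearly minimizes the expected value of $\mathrm{val}(x,\cdot)$ over boosted worlds. It then rounds $x$ by a recursion on a time scale and a probability scale, calling Theorem 4.2 at each stage. The samples drawn by these calls, together with the real world, form one boosted world. The real spread is charged to the LP value of that world.

## 5 Classes and Anchors

This section ignores durations. Let $H$ be a hazard graph with a possibly empty set $A$ of *terminals*, and put $\chi=32\kappa^2$.

### 5.1 Class Construction

We maintain a partition of the nodes into *classes*, initially singletons. A class is *active*, *terminal* or *eliminated*, and the first two kinds are called *present*. Initially the nodes of $A$ are terminal and all others are active.

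Let $\lambda(X,Y)$ be the total hazard between classes $X\ne Y$, and initialize weights $\mu(X,Y)=2\lambda(X,Y)$. While an active class exists, apply the first possible rule:

1. **Eliminate** an active class $X$ whose $\chi\mu$-weight to the other present classes is at most $3\kappa$. Add $\mu(X,Y)\mu(X,Y')$ to $\mu(Y,Y')$ for all distinct remaining classes $Y,Y'$.
2. **Make terminal** an active class whose $\chi\mu$-weight to terminal classes is at least $\kappa$.
3. **Merge** two or more active classes that induce a graph in which every cut has $\chi\mu$-weight at least $\kappa$. Weights add.

Suppose the first two rules fail and there are $j$ active classes. Then the weight among them exceeds $\kappa j$. If rule 3 also failed, repeated splitting along light cuts would bound this weight by $\kappa(j-1)$. So some rule always applies, and minimum cut computations implement the procedure in polynomial time.

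The update in rule 1 is bilinear. Hence, at any moment, the current weights are unchanged if we contract all current classes first and then perform the same eliminations. We use this view from now on.

**Lemma 5.1.** *At any moment, let $\mathcal X,\mathcal Y$ be disjoint sets of present classes. The probability of $\mathcal X\leftrightarrow\mathcal Y$ in the random graph on the present classes with hazards $\chi\mu$ is at most its probability in $H(2\chi)$ with all current classes contracted.*

*Proof.* It suffices to show that eliminating a class $X$ does not increase the probability. Condition on the old edges not incident to $X$, and suppose they do not already connect $\mathcal X$ to $\mathcal Y$. Let $C_1$ and $C_2$ be the unions of the components meeting $\mathcal X$ and $\mathcal Y$, and let $C_3,\dots$ be the other components. Put $s_i=\chi\mu(X,C_i)$ and $s=\sum s_i\le3\kappa$.

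Before elimination, the connection probability is
$$(1-e^{-s_1})(1-e^{-s_2})\ge \frac{s_1s_2}{(1+s)^2}\ge \frac{s_1s_2}{16\kappa^2}.$$
Afterwards, the new edges between $C_i$ and $C_j$ have total hazard $s_is_j/\chi$. A union bound over paths gives probability at most $(s_1s_2/\chi)\sum_{j\ge0}(s^2/\chi)^j\le s_1s_2/(23\kappa^2)$. □

Order the final classes by elimination time, with terminal classes last. A walk $\pi$ on classes is *admissible* if none of its inner classes is terminal and a later class lies between any two occurrences of the same class. Let $|\pi|$ be its number of edges and $\lambda(\pi)$ the product of their hazards. At any moment,
$$\mu(Y,Y')=\sum_\pi2^{|\pi|}\lambda(\pi),\tag{4}$$
where $\pi$ ranges over admissible $Y$–$Y'$ walks whose inner classes are already eliminated. This follows by induction, splitting $\pi$ at its latest inner class, which occurs exactly once.

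A *record* of a walk is a class later than all classes preceding it on the walk.

**Lemma 5.2.** *(a) Whp, in $H(2\chi)$ every final class lies in one component, and every terminal class is connected to $A$.*

*(b) If $A=\emptyset$, then whp any two nodes connected in $H(1)$ are joined by at most $L$ edges of $H(1)$ once the final classes are contracted.*

*Proof.* (a) By Karger's theorem [11], a random graph on at most $N$ vertices in which every cut has hazard at least $\kappa$ is connected whp. With Lemma 5.1, any two classes merged by rule 3 are therefore whp connected in $H(2\chi)$, with the classes of that moment contracted. In the same way, a class made terminal by rule 2 is whp connected to an earlier terminal class. Induction over the operations removes the contractions.

(b) At its elimination, a class has total $\mu$-weight at most $3\kappa/\chi\le1/2$. Consider the simple class paths that start at a given class and end at their latest class. Splitting them at their records and using (4), their total value of $2^{|\pi|}\lambda(\pi)$ is at most $\sum_{j\ge0}2^{-j}=2$. Every simple class path is a union of two paths of this kind, so the total over all simple class paths is at most $4N^2$. The probability that $H(1)$ realizes one with more than $L$ edges is thus at most $4N^22^{-L}$. □

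### 5.2 Anchor Sampling

**Lemma 5.3.** *If $A\neq\emptyset$, one can sample in polynomial time a map that assigns an anchor in $A$ to every node and has the following property. For fixed $X_0\subseteq X_1\subseteq A$ and $Y\subseteq A\setminus X_1$, the probability that an independent $w\sim H(1)$ has a path from $X_0$ to $A$ containing a node anchored in $Y$ is at most*
$$\Pr_{H(4\chi)}[X_0\leftrightarrow A\setminus X_1]+2\Pr_{H(4\chi)}[X_1\leftrightarrow Y]+\mathrm{negl}.$$

*Proof.* **The map.** Draw $W^\circ\sim H(2\chi)$. At a cost of $\mathrm{negl}$, assume it satisfies Lemma 5.2(a). Label each terminal class by a node of $A$ connected to it in $W^\circ$, with nodes of $A$ labelling themselves.

For an eliminated class $X$ and a later class $X'$, let $\nu(X,X')$ be the sum of $\lambda(\pi)$ over admissible $X$–$X'$ walks whose inner classes are earlier than $X$. It is computed by repeating the eliminations with initial weights $\lambda$. Put $g=1$ on terminal classes and $g(X)=\sum_{X'}\nu(X,X')g(X')$ otherwise. Splitting at records shows that $g(X)$ is the sum of $\lambda(\pi)$ over all admissible walks from $X$ to a terminal class.

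Independently, each eliminated $X$ points to $X'$ with probability $\nu(X,X')g(X')/g(X)$. The anchor of a node is the label at the end of the pointer chain from its class. Classes with $g(X)=0$ lie on no path to $A$ and get arbitrary anchors. The chain from $X$ is distributed as the record sequence of an admissible walk $\pi$ chosen with probability $\lambda(\pi)/g(X)$.

**The bound.** Let $\mathcal X$ and $\mathcal Y$ be the terminal classes labelled in $X_1$ and $Y$, and let $P$ be a path as in the statement. If $P$ meets a terminal class outside $\mathcal X$, then $X_0\leftrightarrow A\setminus X_1$ in $w\cup W^\circ$. This gives the first term.

Otherwise, let $X$ be the latest class on $P$ that is anchored in $Y$. It is an eliminated class. The rest of its pointer chain is later and is also anchored in $Y$, so it avoids $P$. From a node of $P$ in $X$, follow $P$ in each direction to the first terminal class and erase loops. This gives simple class paths $\pi_1,\pi_2$ from $X$ to $\mathcal X$, realized by disjoint edge sets of $w$. Given $W^\circ$, this case therefore has probability at most
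$$\sum_X\sum_{\pi_1,\pi_2,\pi_3}\lambda(\pi_1)\lambda(\pi_2)\frac{\lambda(\pi_3)}{g(X)}\le\sum_X\sum_{\pi_1,\pi_3}\lambda(\pi_1)\lambda(\pi_3).$$
Here $\pi_3$ is an admissible walk from $X$ to $\mathcal Y$ whose records other than $X$ avoid $\pi_1$.

The reverse of $\pi_1$ followed by $\pi_3$ is admissible. Indeed, if a class other than $X$ occurred in both parts with nothing later in between, it would be a record of $\pi_3$ lying on $\pi_1$. A given walk $\pi$ arises from at most $|\pi|\le2^{|\pi|}$ choices of the splitting point. By (4), the sum is at most the final weight $\mu(\mathcal X,\mathcal Y)$.

Finally, $\min\{1,\mu(\mathcal X,\mathcal Y)\}\le2(1-e^{-\chi\mu(\mathcal X,\mathcal Y)})$. By Lemma 5.1, this is at most twice the probability that a fresh $H(2\chi)$ connects $\mathcal X$ to $\mathcal Y$ after contraction. In that event, its union with $W^\circ$ connects $X_1$ to $Y$. Averaging over $W^\circ$ gives the second term. □

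## 6 Barrier Construction

### 6.1 Breakers

Section 5 concerns connectivity, whereas Theorem 4.2 concerns paths of bounded duration. We pass between the two with an auxiliary edge set, which is never actually blocked.

**Definition 6.1.** An *$(\alpha_*,\beta_*)$-breaker* takes a hazard graph $H$ and a time $\tau$, and samples an edge set $F$ such that:

1. Each fixed path of duration at most $\tau$ avoids $F$ with probability at least $3/4$.
2. For fixed node sets $X,Y$, whp over $F$,
$$\Pr[X\leftrightarrow Y\text{ in }H(1)-F]\le2\Pr[H(\beta_*)\text{ has an }X\text{–}Y\text{ path of duration}\le\alpha_*\tau]+\mathrm{negl}.$$

A breaker *for $H(\gamma)$* is applied after multiplying all hazards by $\gamma$. In Sections 6.2 and 6.3 we assume a polynomial-time breaker with integer $\alpha_*=\tilde O(1)$. It is only applied to graphs whose durations occur in $G$. Section 6.4 removes the assumption.

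### 6.2 The Hierarchy

Fix a constant number $J$ of levels and put $M=\lceil N^{1/J}\rceil$. Set $\gamma_J=1$ and $\tau_J=\tau$, and for $t<J$ set
$$\gamma'_t=2\chi\beta_*\gamma_{t+1},\qquad\gamma_t=4\chi\beta_*\gamma'_t,\qquad\tau'_t=\alpha_*\tau_{t+1},\qquad\tau_t=\alpha_*\tau'_t.$$
Let $\rho_0$ be the least power of two that is at least $4\alpha_*^{2J}$. A candidate-free path of duration at most $\tau_0$ splits greedily into at most $\rho_0/2$ steps. A *scale* is a power of two in $[\rho_0,N]$.

Level $t$ consists of a sampled graph $W_t$ with step distance $d_t$, a node set $Z_t$, and a set $B_t(\rho)\subseteq C$ for every scale. Put
$$A_t(\rho)=\{v:d_t(v,Z_t)\le\rho\},\qquad I_t(\rho)=V\setminus(A_t(\rho)\cup B_t(\rho)).$$

> **Invariant.** For every scale $\rho$ and node $v$, $\Pr[v\in B_t(\rho)]=\tilde O(1/\rho)$. For an independent $w\sim G(\gamma_t)$, whp every path of $w$ inside $I_t(\rho)$ of duration at most $\tau_t$ has its ends within $\rho$ steps in $W_t\cup w$.

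We also define $B_t(\rho_0/2)=C$ and $I_t(\rho_0/2)=V\setminus C$. The invariant then holds automatically for $\rho=\rho_0/2$.

Level 0 has $Z_0=V$, no sampled edges and $B_0(\rho)=\emptyset$ at every scale, so the invariant is vacuous. We now build level $t+1$. Call the nodes of $Z_t$ *pivots*, and let $\mathrm{piv}(v)$ be a fixed $d_t$-nearest pivot to $v$.

**Training.** Let $q=1/(cM^2L^3)$ for a large constant $c$. Obtain $W_{t+1}$ by adding $m=\lceil4ML/q\rceil$ independent samples of $G(\gamma_t)$ to $W_t$. Obtain $Z_{t+1}$ by keeping each pivot independently with probability $1/M$, except that $Z_J=\emptyset$. From now on, balls and distances refer to $d_{t+1}$ unless stated otherwise.

**Anchors.** A *$\rho$-bridge* is a path with both ends in $A_t(\rho)$ and all inner nodes in $I_t(\rho)$. For each scale $\rho$, take the subgraph of $G$ on $A_t(\rho)\cup I_t(\rho)$ and replace each node of $A_t(\rho)$ by one terminal copy per incident edge. Call the result $H_\rho$. Its paths between copies of distinct nodes are exactly the $\rho$-bridges.

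In one *trial*, sample a breaker $F$ for $H_\rho(4\chi\gamma'_t)$ and time $\tau'_t$. Apply Lemma 5.3 to $H_\rho-F$ with hazards multiplied by $\gamma'_t$, and replace each anchor by its pivot. We run $L$ independent trials, which give each node of $I_t(\rho)$ its *$\rho$-anchors*. (It has none if $H_\rho$ has no terminals.) The only $\rho$-anchor of a node $v\in A_t(\rho)$ is $\mathrm{piv}(v)$.

**Walls.** Every $N$-point metric has an efficiently samplable partition into parts of diameter $O(\Delta\log N)$ in which any given ball of radius $\Delta$ lies inside one part with probability at least $1/2$ [3, 15].

Fix a scale $R$ and put $D=R/(4L)$. Choose $\Delta=\Theta(R/L^2)$ with $\Delta\le D$ so that the parts have diameter at most $D$. Let $\rho^*$ be the largest scale that is at most $\Delta/100$. If there is none, then $R=\tilde O(1)$, and $B_{t+1}(R)=C$ satisfies the invariant.

Otherwise, sample $L$ such partitions and a uniform $r\in[\Delta/3,2\Delta/3]$. The *depth* of a node in a partition is its distance to the complement of its part. Let $\mathrm{zone}(\rho)$ be the set of nodes having a $\rho$-anchor whose depth, in one of the partitions, is within $24\rho$ of $r$. Define
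$$B_{t+1}(R)=B_t(\rho^*)\ \cup\bigcup_{\rho_0\le\rho\le\rho^*}\big(\mathrm{zone}(\rho)\cap B_t(\rho/2)\big).\tag{5}$$

Given everything except $r$, a node lies in $\mathrm{zone}(\rho)$ with probability at most $144L^2\rho/\Delta$. Each of the $O(\log N)$ terms of (5) therefore contains a given node with probability $\tilde O(1/R)$. This proves the first half of the invariant.

### 6.3 Analysis

Let $\rho$ be a scale or $\rho_0/2$. Say that $y$ *reaches* a pivot $z$ at $\rho$ in a world $w$ if $w$ has a path of duration at most $\tau_t$ such that:

- its first node $y'$ satisfies $d_t(y,y')\le2\rho$;
- its inner nodes lie in $I_t(\rho)$;
- its last node lies in $A_t(2\rho)$ and has pivot $z$.

Say that $y$ *escapes* at $\rho$ if it reaches a pivot outside $\mathrm{ball}(y,6\rho)$.

**Lemma 6.2.** *Whp, training ensures the following for all $y,u,v,\rho$.*

*(a) Every ball that misses $Z_{t+1}$ has at most $ML$ pivots.*

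*(b) If $\mathrm{ball}(y,6\rho)$ has at most $ML$ pivots, then $y$ escapes at $\rho$ in a fresh $G(\gamma_t)$ with probability at most $q$.*

*(c) If $d_{t+1}(u,v)>\rho$, then a fresh $G(\gamma_t)$ has a $u$–$v$ path inside $I_t(\rho)$ of duration at most $\tau_t$ with probability at most $q$.*

*Proof.* (a) There are at most $N^2$ balls, and one with more than $ML$ pivots misses $Z_{t+1}$ with probability at most $e^{-L}$. At the last level, $|Z_{J-1}|\le ML$ whp.

(b) Let $S_i$ be the set of pivots that $y$ reaches in at least one of the first $i$ training samples. By the invariant, whp all of them are within $2\rho+(\rho+2)+2\rho\le6\rho$ of $y$. So $S_m\subseteq\mathrm{ball}(y,6\rho)$ and $|S_m|\le ML$. If a fresh sample would enlarge $S_m$ with probability above $q$, the same is true of every earlier $S_i$. The probability that this happens together with $|S_m|\le ML$ is at most $\Pr[\mathrm{Bin}(m,q)\le ML]\le\mathrm{negl}$.

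(c) If the probability exceeds $q$, then whp some training sample contains such a path. The invariant then gives $d_{t+1}(u,v)\le\rho$. □

**Lemma 6.3.** *Whp, the construction has the following property. If $u,v\in I_{t+1}(R)$ and $d_{t+1}(u,v)>D$, then a fresh $w\sim G(\gamma'_t)$ has a $u$–$v$ path of duration at most $\tau'_t$ avoiding $B_{t+1}(R)$ with probability at most $1/8$.*

*Proof.* For a pivot $z$, call a node of $I_t(\rho)$ *stray for $(z,\rho)$* if a single trial anchors it in $\mathrm{ball}(z,12\rho)$ with probability less than $1/2$. Whp, the following three properties hold, and we fix a construction that has them:

- the conclusions of Lemma 6.2;
- every non-stray node has a $\rho$-anchor in the corresponding ball;
- every ball of radius $\Delta$ lies inside a part of one of the partitions.

Let $X$ be a part containing $\mathrm{ball}(u,\Delta)$. Then $v\notin X$. The balls of radius $R$ around $u$ and $v$ miss $Z_{t+1}$, so each has at most $ML$ pivots. Hence, for every $\rho\le\rho^*$, Lemma 6.2(b) applies to $u$, to $v$, and to every node within $6\rho$ of $X$.

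**Excluding bad events.** Consider the following events in $w$, over all applicable $\rho\le\rho^*$.

- (E1) One of $u$, $v$ or a pivot in $X$ escapes at $\rho$.
- (E2) There is a $u$–$v$ path inside $I_t(\rho^*)$ of duration at most $\tau_t$.
- (E3) For a pivot $z\in X$, some $\rho$-bridge of duration at most $\tau'_t$ starts at a node with pivot $z$ and contains a node that is stray for $(z,\rho)$.

Since $\gamma'_t\le\gamma_t$, events (E1) and (E2) have total probability $O(ML^2q)$.

For (E3), fix $z$ and $\rho$. Let $X_0$, $X_1$ and $Y$ be the terminals of $H_\rho$ whose pivots are, respectively, equal to $z$, within $6\rho$ of $z$, and farther than $12\rho$ from $z$. If $w$ contains an offending bridge, fix one along with a stray node on it, and run a fresh trial. With probability at least $3/4-1/2=1/4$, the bridge avoids $F$ and the stray node is anchored in $Y$.

So the probability of an offending bridge is at most four times the bound of Lemma 5.3, averaged over $F$. By the breaker property, this is $O(p_0+p_1)+\mathrm{negl}$. Here $p_0$ and $p_1$ are the probabilities that $H_\rho(\gamma_t)$ has a path of duration at most $\tau_t$ from $X_0$ to a terminal outside $X_1$, and from $X_1$ to $Y$, respectively. A path of the first kind makes $z$ escape. A path of the second kind makes one of the at most $ML$ pivots in $\mathrm{ball}(z,6\rho)$ escape. Hence $p_0\le q$ and $p_1\le MLq$.

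Summing over $z$ and $\rho$, the three events have total probability $O(M^2L^3q)$, which is at most $1/8$ for large $c$. Suppose that none occurs, and let $P$ be a path as in the statement. We derive a contradiction.

**Descending through the scales.** Put $f(y)=\min\{\Delta,d_{t+1}(y,V\setminus X)\}$. This function is 1-Lipschitz, with $f(u)=\Delta$ and $f(v)=0$. A *$\rho$-crossing* is a subpath of $P$ that avoids $B_t(\rho)$ and runs from a node $a\in A_t(\rho)$ to a node $b\in A_t(\rho)$ with
$$f(\mathrm{piv}(a))\ge r+6\rho,\qquad f(\mathrm{piv}(b))\le r-6\rho.$$

By (5), $P$ avoids $B_t(\rho^*)$. It meets $A_t(\rho^*)$ because (E2) fails. Because (E1) fails, its first and last nodes in $A_t(\rho^*)$ have pivots within $6\rho^*$ of $u$ and $v$, respectively. As $\rho^*\le\Delta/100$, the subpath between them is a $\rho^*$-crossing.

Now let $Q$ be an inclusion-minimal $\rho$-crossing, and list the pivots of its nodes in $A_t(\rho)$ in order. By minimality, all but the first and last satisfy $|f-r|<6\rho$. Thus all but possibly the last have $f>0$ and lie in $X$. Consecutive nodes of $Q$ in $A_t(\rho)$ are joined by $\rho$-bridges, so consecutive listed pivots are within $6\rho$ of each other, as (E1) fails. It follows that every listed pivot satisfies $|f-r|\le12\rho$ and lies in $X$.

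Since (E3) fails, every node of $Q$ has a $\rho$-anchor within $12\rho$ of a listed pivot. That anchor satisfies $|f-r|\le24\rho<\Delta/3$, so it lies in $X$ and its depth equals its $f$-value. Therefore $Q\subseteq\mathrm{zone}(\rho)$, and by (5), $Q$ avoids $B_t(\rho/2)$.

Let $z,z'$ be the first and last listed pivots. If $Q$ lay inside $I_t(\rho/2)$, then $z$ would reach $z'$ at $\rho/2$. This would force $d_{t+1}(z,z')\le3\rho$, whereas $f(z)-f(z')\ge12\rho$. So $Q$ does not lie inside $I_t(\rho/2)$. For $\rho=\rho_0$ this is already a contradiction, because $Q$ avoids $C$.

For $\rho>\rho_0$, it means that $Q$ meets $A_t(\rho/2)$. Let $a,b$ be its first and last nodes in that set. At $\rho/2$, the pivot $z$ reaches $\mathrm{piv}(a)$, and by reversing $Q$, the pivot $z'$ reaches $\mathrm{piv}(b)$. Both pairs are therefore within distance $3\rho$, so the subpath from $a$ to $b$ is a $(\rho/2)$-crossing. Repeating this brings us to $\rho_0$ and the contradiction. □

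**Lemma 6.4.** *Level $t+1$ satisfies the invariant.*

*Proof.* Let $H$ be the subgraph of $G$ on $I_{t+1}(R)$, with hazards multiplied by $\gamma_{t+1}$. For the analysis only, sample a breaker $F$ for $H(2\chi)$ and time $\tau_{t+1}$. By Lemma 6.3, whp every pair at distance more than $D$ is connected in $H(2\chi)-F$ with probability less than $1/2$.

Run the procedure of Section 5.1 on $H-F$ without terminals. By Lemma 5.2(a), every class has diameter at most $D$. By Lemma 5.2(b), for $w\sim H(1)$, whp any two nodes connected in $w-F$ are within $L+(L+1)D\le R$ steps in $W_{t+1}\cup w$.

If $w$ contains a path violating the invariant, then a fixed such path avoids the independent set $F$ with probability at least $3/4$. In that case it violates the conclusion just proved. So a violation has probability at most $\mathrm{negl}$. □

### 6.4 Proofs of Theorems 3.3 and 4.2

Since $Z_J=\emptyset$, we have $I_J(\rho)=V\setminus B_J(\rho)$. For $\rho_0\le R\le N$, take $B=B_J(\rho)$ for the largest scale $\rho\le R$. Take $B=C$ if $R<\rho_0$, and otherwise $B=\emptyset$ if $R>N$. Thus, given a breaker, the conclusions of Theorem 4.2 hold with $W=W_J$ and
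$$\alpha=\tilde O(1),\qquad\beta=\sum_{t<J}m\gamma_t=\tilde O\big(N^{3/J}\beta_*^{2J}\big).\tag{6}$$

**Zero durations.** If all durations are zero, then $F=\emptyset$ is a $(1,1)$-breaker. Choosing $J>3/\eta$ proves Theorem 4.2 in this case.

**Theorem 3.3.** Subdivide each edge $e$ by $\ell_e$ new nodes, and let the new nodes be the candidates. Give one piece of $e$ the hazard $\lambda_e$ and the others hazard $\infty$, and give all pieces duration zero. Apply the case just proved with a sufficiently small exponent. Let $F$ consist of the edges containing a blocked node, so that $\Pr[e\in F]\le\alpha\ell_e/R$. Traversing $e$ takes at least $\ell_e$ single-edge steps. Hence original nodes within $R$ steps are joined by a path of original duration at most $R$. □

**General durations.** Given $H$ and $\tau$, apply Theorem 3.3 independently $L$ times. Choose $R=\tilde O(\tau)$ so that each output meets a fixed path of duration at most $\tau$ with probability at most $1/(4L)$. Let $F$ be the union of the outputs, which gives the first breaker property.

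For the second, let $p$ be the probability that $H(\beta+1)$ has an $X$–$Y$ path of duration at most $R$. For each output $F_i$, the expectation of $\Pr[X\leftrightarrow Y\text{ in }H(1)-F_i]$ is at most $p+\mathrm{negl}$. By Markov's inequality, with probability at least $1-2^{-L}$ some $F_i$ makes this quantity at most $2p+\mathrm{negl}$, and then so does $F$.

We thus have a breaker with $\alpha_*=\tilde O(1)$ and $\beta_*=O(N^{1/J^2})$. Now (6) gives $\beta=\tilde O(N^{5/J})$, and choosing $J>5/\eta$ proves Theorem 4.2. □

## 7 WRB

Return to the TCIM instance, whose durations are positive. Fix a constant $I$, put $K=\max\{2,\lceil(nT)^{1/I}\rceil\}$, and take $\alpha$ and $\beta\ge2$ from Theorem 4.2. Define
$$Q=\alpha K^2,\qquad\delta_j=K^j/n,\qquad\Lambda_h=2(\alpha+2)^h.$$
Let $x$ be a vector whose entries are multiples of $1/n$, with $x_s=0$.

### 7.1 Recursive Rounding

**Algorithm Block$(i,j,\gamma)$.**

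1. If $i=0$, return $\emptyset$. Otherwise, if $j=0$, return $\{v:x_v>0\}$.
2. Let $B_1=\mathrm{Block}(i-1,j,\gamma)$ and $C=\mathrm{Block}(i,j-1,(\beta+1)\gamma)$.
3. Let $V'=\{v:x_v\le\delta_{j-1}\}$. Take the subgraph on $V'$ formed by the edges of duration less than $K^i$, and multiply its hazards by $\gamma$.
4. Apply Theorem 4.2 to this subgraph with candidates $C\cap V'$, $\tau=K^i-1$ and $R=\alpha K$. Let $B_2$ and $W'$ be the output.
5. Return $B_1\cup B_2\cup(V\setminus V')$.

Extend $W'$ to a sample of $G(\beta\gamma)$ by drawing the other edges independently. Its law does not depend on $C$, so it is independent of the recursive calls. Let $W$ be the union of all such samples in the recursion. By induction, their intensities sum to at most $(3\beta)^{i+j}\gamma$.

**Lemma 7.1.** *The output $B$ satisfies $\Pr[v\in B]\le2^{i+j}Kx_v/\delta_j$. For an independent $w\sim G(\gamma)$, the following holds whp. For every $z$ feasible for $(x,W\cup w)$ and every $u$–$v$ path $P$ in $w-B$ with $\ell(P)<K^i$,*
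$$\bar z_{uv}(\ell(P),QK^i)\le\Lambda_{i+j}\,\delta_j.$$

*Proof.* We induct on $i+j$. For $i=0$, the path is trivial. For $j=0$, it has $x$-weight zero, so (1) and (2) give the claim. The probability bound holds because positive entries of $x$ are at least $\delta_0$.

Let $i,j\ge1$. For $v\notin V'$, the probability bound exceeds one. For $v\in V'$, the set $B_2$ keeps each candidate with probability at most $1/K$, so
$$\Pr[v\in B]\le2^{i+j-1}K\Big(\frac{x_v}{\delta_j}+\frac1K\cdot\frac{x_v}{\delta_{j-1}}\Big)=2^{i+j}K\frac{x_v}{\delta_j}.$$

Write $\Lambda=\Lambda_{i+j-1}$. Split $P$ by repeatedly removing a longest prefix of duration less than $K^{i-1}$ and then one more edge. This gives at most $K$ prefixes and $K$ edges. The prefixes avoid $B_1$, and the edges have both ends in $V'$. By induction, (1) and (2),
$$\bar z_{uv}(\ell(P),QK^{i-1})\le2K\Lambda\delta_j.\tag{7}$$

By Theorem 4.2, whp $u$ and $v$ are also within $\alpha K$ steps in $W'\cup w$, inside the subgraph of line 3. The graph $W'\cup w$ has law $G((\beta+1)\gamma)$ and is independent of the call producing $C$. The induction hypothesis therefore applies to each candidate-free step, and (1) applies to each single edge. In both cases the ends of the step have $\bar z(K^i,QK^i)\le\Lambda\delta_{j-1}$. By (2),
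$$\bar z_{uv}(\alpha K^{i+1},QK^i)\le\alpha\Lambda\delta_j.\tag{8}$$

Since $\alpha K^{i+1}=QK^{i-1}$, inequality (3) combines (7) and (8) into $\bar z_{uv}(\ell(P),QK^i)\le(2+\alpha)\Lambda\delta_j$. □

### 7.2 Proof of Theorem 3.1

We may assume $\epsilon\le1/2$. We may also assume $\epsilon\ge1/n$, since otherwise all non-seeds can be blocked. Put $\gamma=(3\beta)^{2I}+1$, and let $\mathrm{OPT}=\min_{|B'|\le k}\sigma_\gamma^{T'}(B')$, which is at least $U(T)$.

**Finding $x$.** Sample $O(n^3\log n/\epsilon^2)$ worlds from $G(\gamma)$. Solve one LP that minimizes the average of $\mathrm{val}(x,\cdot)$ over them, subject to $x_s=0$ and $\sum_vx_v\le k$. Round $x$ up to multiples of $1/n$. This does not increase $\mathrm{val}$, and leaves $\sum_vx_v\le k+1$.

By Hoeffding's inequality, whp the sample average is within $\epsilon U(T)$ of its expectation at all $(n+1)^n$ grid points. Lemma 4.1 then gives
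$$\mathbb E_{w\sim G(\gamma)}\mathrm{val}(x,w)\le(1+2\epsilon)\mathrm{OPT}.\tag{9}$$

**Choosing $B$.** Put $\delta=\epsilon^2/(3QK\Lambda_{2I})$. If $\delta<1/n$, block the support of $x$. Otherwise, let $j$ be largest with $\delta_j\le\delta$. Let $i$ be largest with $QK^i\le\theta$, or $i=0$ if there is no such value. Then $i,j\le I$, and WRB returns
$$B=\mathrm{Block}(i,j,1)\cup\{v:x_v>\delta_j\}.$$
In both cases $\Pr[v\in B]=O(K^2/\delta)\,x_v$. So the seed is never blocked, and $\mathbb E|B|=\tilde O(K^5/\epsilon^2)\,k$.

**Bounding the spread.** Let $w\sim G(1)$ be the real world. Add independent edges to $W\cup w$ to obtain $w^+\sim G(\gamma)$, and let $z$ attain $\mathrm{val}(x,w^+)$. Suppose that $v$ is reached in $w-B$ at time $t<T$. We claim that whp, for all such $v$,
$$z_{sv}(t+\theta)\le\bar z_{sv}(t,\theta)\le\epsilon.$$

If the whole support is blocked, this follows from (1) and (2). Otherwise, split a fastest path to $v$, as before, into prefixes of duration less than $K^i$ and single edges. Since $K^i\ge\theta/(QK)$, there are at most $3QK/\epsilon$ pieces. Each piece contributes at most $\Lambda_{2I}\delta$ for a window of length $\theta$. For prefixes this follows from Lemma 7.1 and $\theta\ge QK^i$, or is trivial if $i=0$. For edges it follows from (1). Summing by (2) proves the claim.

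Thus $v$ contributes at least $(1-\epsilon)U(T'-t-\theta)=(1-\epsilon)U(T-t)$ to $\mathrm{val}(x,w^+)$. By (9),
$$\mathbb E\,\sigma_1^T(B)\le\frac{1+2\epsilon}{1-\epsilon}\,\mathrm{OPT}+\mathrm{negl}\cdot nU(T)=(1+O(\epsilon))\,\mathrm{OPT}.$$

Finally, choose $I>5/\eta$, and choose the exponent in Theorem 4.2 small enough that $\gamma=O((nT)^\eta)$. Block makes a constant number of recursive calls, so the running time is polynomial. Rescaling $\epsilon$ completes the proof. □

## 8 Conclusion

On undirected networks with independent edges, TCIM has a worst-case guarantee in which the budget and the transmission rates are relaxed by arbitrarily small powers of $nT$, and the deadline by $\lceil\epsilon T\rceil$. The proof rests on the fact that, at this cost, a random network can be decomposed before it is drawn. We do not know whether the boost can be made constant, or whether the construction can be made fast enough for large networks.
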